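# A SHARP EIGENVALUE RATIO FOR JOINTLY EMBEDDING A SOCIAL NETWORK AND A RATING MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract:* Network-assisted recommendation often embeds the network first and then regresses the ratings on the embedding. Fitting both at once lets the ratings inform the embedding, but the criterion is nonconvex. We ask how clearly the data must indicate the embedding dimension $d$ for the joint fit to be computable. For the least squares form of the criterion, the answer depends on the ratio of the $d$th to the $(d+1)$th eigenvalue of a matrix that pools the two data sources. If this ratio exceeds 5, the optimal subspace is unique and a semidefinite program finds it, for any dimension, condition number, and noise. If 5 is replaced by any smaller constant, the problem is NP-hard. With no condition on the ratio, the criterion encodes any system of about $d^2/2$ quadratic equations. Minimizing it is then complete for the existential theory of the reals, and the best running time is $n^{\Theta(d^2)}$ under the exponential time hypothesis.

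*Key words and phrases:* Computational threshold, eigenvalue ratio, matrix completion, random dot product graph, semidefinite programming.

## 1. Introduction

A rating platform with a social network observes its users in two ways, and both carry information about their tastes. The MCNet method of Wang, Shen, and Jiang (2023) uses the two sources in sequence. It selects a dimension $d$ by a ratio test of Ahn and Horenstein (2013), embeds the adjacency matrix $M$ spectrally, and passes the embedding to the matrix completion method of Mao, Chen, and Wong (2019). The ratings never influence the embedding. The authors suggest estimating the latent positions $X$ jointly, by adding a penalty on $M-XX^{\mathrm T}$ to the rating loss. They leave this aside because it is nonconvex.

Joint fits of this kind are usually computed by local methods. Zhu et al. (2007) factorized links and node contents together by gradient methods. Lee and Xie (2026) analyzed Fisher scoring from a spectral start. Binkiewicz, Vogelstein, and Rohe (2017) avoided the joint problem by taking the leading eigenvectors of a pooled matrix.

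Less is known about global minimizers. Cifuentes et al. (2022) showed that semidefinite relaxations remain exact in an instance-dependent neighborhood of a regular noiseless problem. The function of a subspace that we study also arises in quantum embedding, where Ayral et al. (2026) identified cases in which an auxiliary convex problem gives its minimizer. On the negative side, NP-hardness is known for low-rank approximation with missing entries (Gillis and Glineur (2011)), for general quadratics on a Grassmannian (Lai, Lim, and Ye (2024)), and for the unbalanced Procrustes problem (Shu (2026)). Shitov (2017) showed that positive semidefinite factorization is complete for the existential theory of the reals, $\exists\mathbb R$. These hardness results do not cover the joint criterion. Inverse probability weighting removes its missing entries, and each of its two parts is minimized by a single spectral decomposition.

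In this article, we ask how large an eigenvalue ratio makes the joint estimator computable. We obtain three results. (1) A pooled ratio above 5 guarantees a unique optimal subspace and an exact semidefinite relaxation. (2) For any smaller constant, uniqueness fails and the problem is NP-hard. (3) Without a ratio condition, we determine the exponent of the running time up to a constant factor, and it is quadratic in $d$. To our knowledge, neither the threshold nor the lower bounds were known.

Section 2 sets up the criterion and the algorithm, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Notation

We write $|v|$ for the Euclidean norm, and $\|H\|_2$, $\|H\|_F$, and $\|H\|_*$ for the operator, Frobenius, and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $[H,K]=HK-KH$. The $i$th largest eigenvalue of a symmetric matrix is $\lambda_i(H)$. The projection onto the column space of $X$ is $P_X$, and $P_X^\perp=I-P_X$. For $1\le d<n_1$, let $\mathcal P_d$ be the set of orthogonal projections of rank $d$ in $\mathbb R^{n_1}$. Constants in $O(\cdot)$ are absolute.

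### 2.2 The Joint Criterion

In the MCNet model, users $i<k$ are connected independently with probability $\Pi_{ik}$, where $\Pi=X_0X_0^{\mathrm T}$ and $X_0\in\mathbb R^{n_1\times d}$. The $n_1\times n_2$ rating matrix is $Y=X_0\beta_0+B_0+\epsilon$, with $X_0^{\mathrm T}B_0=0$. Let $Z$ contain the observed ratings divided by their estimated observation probabilities, with zeros elsewhere. Adding the network penalty to the two MCNet losses, and absorbing $n_1n_2$ into the tuning parameters, gives

$$
\begin{aligned}
L(X,\beta,B)={}&\|Z-X\beta-B\|_F^2+\lambda_1\|\beta\|_F^2+\lambda_2\{\alpha\|B\|_*+(1-\alpha)\|B\|_F^2\}\\
&+\gamma\|M-XX^{\mathrm T}\|_F^2,\qquad X^{\mathrm T}B=0.
\end{aligned}\tag{2.1}
$$

Here $\lambda_1\ge0$, $\lambda_2,\gamma>0$, and $\alpha\in[0,1]$. The original suggestion uses the unsquared norm of $M-XX^{\mathrm T}$. Because the square root lies below its tangents, a minimizer of that version also minimizes (2.1) for some $\gamma$ when $M\neq0$.

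### 2.3 Joint Estimation

The *least squares case* is the one in which $\lambda_1=0$ and either $\alpha=0$ or $\alpha\lambda_2\ge2\|Z\|_2$. Minimizing the first line of (2.1) over $\beta$ and $B$ then gives $\omega\|P_X^\perp Z\|_F^2$, with $\omega=\lambda_2/(1+\lambda_2)$ or $\omega=1$, respectively. Define

$$
C=\frac{\omega}{\gamma}ZZ^{\mathrm T},\qquad S=M^2+C,\qquad f(P)=\tfrac12\|[P,M]\|_F^2-\langle S,P\rangle .
$$

If $U\in\mathbb R^{n_1\times d}$ has orthonormal columns, then $f(UU^{\mathrm T})=-\|U^{\mathrm T}MU\|_F^2-\operatorname{tr}(U^{\mathrm T}CU)$. Hence, whenever $XX^{\mathrm T}=UAU^{\mathrm T}$,

$$
L(X,\beta,B)/\gamma\ \ge\ \operatorname{tr}S+f(UU^{\mathrm T})+\|A-U^{\mathrm T}MU\|_F^2. \tag{2.2}
$$

Equality holds if $A\succ0$ and $\beta,B$ are optimal for $X$. The task is therefore to minimize $f$ over $\mathcal P_d$. Because of the commutator, the solution is generally not the leading eigenspace of $S$.

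We use the relaxation of Shor (1987). Over random symmetric matrices $\tilde P$ with finite second moments, solve

$$
\text{minimize }\ \mathbb Ef(\tilde P)\quad\text{subject to}\quad\mathbb E\tilde P^2=\mathbb E\tilde P,\quad\operatorname{tr}\mathbb E\tilde P=d. \tag{2.3}
$$

The objective and constraints are linear in the moment matrix of $(1,\operatorname{vech}\tilde P)$, so this is a semidefinite program. Its feasible set is bounded because $\mathbb E\|\tilde P\|_F^2=d$. Adding symmetric noise with independent centered entries of variance $d(n_1-d)/n_1^3$ to $(d/n_1)I$ gives a strictly feasible point. Thus (2.3) can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel, Lovász, and Schrijver (1988)).

**Algorithm 1** Joint embedding.

1. Solve (2.3), and let $\widehat U$ hold the $d$ leading eigenvectors of $\mathbb E\tilde P$.
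2. Check that $\widehat U^{\mathrm T}M\widehat U\succ0$, and set $\widehat X=\widehat U(\widehat U^{\mathrm T}M\widehat U)^{1/2}$.
3. Obtain $\widehat\beta$ and $\widehat B$ from the MCNet formulas with this $\widehat X$.

## 3. Main Results

We use the following conditions.

(C1) The tuning parameters are in the least squares case.

(C2) $\lambda_d(S)>5\lambda_{d+1}(S)$.

(C3) Every minimizer $UU^{\mathrm T}$ of $f$ over $\mathcal P_d$ satisfies $U^{\mathrm T}MU\succ0$.

Condition (C1) is compatible with the tuning in Theorem 3.2 of Wang, Shen, and Jiang (2023), which allows $\lambda_1=0$ and bounds $\lambda_2$ only from below. The ratio in (C2) is the eigenvalue ratio statistic of Ahn and Horenstein (2013) for the pooled data matrix $(M,\sqrt{\omega/\gamma}\,Z)$. Condition (C3) says that the network is assortative on the fitted subspace, and Step 2 checks it. It is unnecessary if $XX^{\mathrm T}$ is replaced by $XAX^{\mathrm T}$ with $A$ free, as in Zhu et al. (2007).

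**Theorem 3.1.** *Assume Conditions (C1) and (C2). Then $f$ has a unique minimizer $\widehat P$ over $\mathcal P_d$, and every $\tilde P$ feasible for (2.3) satisfies*

$$
\mathbb Ef(\tilde P)-f(\widehat P)\ \ge\ \tfrac3{10}\{\lambda_d(S)-5\lambda_{d+1}(S)\}\,\mathbb E\|\tilde P-\widehat P\|_F^2. \tag{3.1}
$$

*If (C3) also holds, Algorithm 1 returns the global minimizer of (2.1), which is unique up to an orthogonal transformation of $X$ and $\beta$. A sufficient condition for (C3) is $\lambda_d(M)>2\lambda_{d+1}(S)^{1/2}$.*

**Remark 1.** The theorem is deterministic, and its conditions hold under the MCNet model for a wide range of weights. Suppose $\lambda_d(\Pi)\ge c_0n_1$ for a constant $c_0>0$. We have $\|M-\Pi\|_2=O_p(n_1^{1/2})$ (Lei and Rinaldo (2015)). Restricting $S$ to the orthogonal complement of $X_0$ gives

$$
\lambda_{d+1}(S)\le\|M-\Pi\|_2^2+(\omega/\gamma)\|P_{X_0}^\perp Z\|_2^2 .
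$$

Also, $\lambda_d(S)\ge\lambda_d(M)^2$ when $\lambda_d(M)>0$. Hence (C2) and (C3) hold with probability tending to one whenever $\gamma\ge6\omega\|P_{X_0}^\perp Z\|_2^2/(c_0n_1)^2$.

The constant 5 cannot be lowered by any efficient algorithm unless P = NP.

**Theorem 3.2.** *Fix $R<5$, and consider rational inputs in which $M$ is an adjacency matrix, (C1) and (C3) hold, and $\lambda_d(S)\ge R\lambda_{d+1}(S)$. There is an absolute constant $K_0$ such that approximating $\min L$ within $n_1^{-K_0}$ is NP-hard on these inputs. For all large $d$, they include inputs with at least $2^d$ distinct optimal matrices $XX^{\mathrm T}$.*

We next drop the ratio condition. Let $d\ge3$. For $2\le k<l\le d$, let $q_{kl}(z)=(1,z^{\mathrm T})\bar Q_{kl}(1,z^{\mathrm T})^{\mathrm T}$ be quadratic polynomials on $\mathbb R^p$, with $\bar Q_{kl}$ symmetric and $\|\bar Q_{kl}\|_2\le1$. Let $\mathcal V$ be their common zero set on the unit sphere, and put

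$$
v_*=\inf_{z\in\mathbb R^p}\max\Big\{\big||z|^2-1\big|,\ \max_{k,l}|q_{kl}(z)|\Big\}.
$$

**Theorem 3.3.** *Let $M$ be an adjacency matrix with at least $d(p+1)$ eigenvalues in each of $[1,\infty)$ and $(-\infty,-1]$. There are ratings $Z$, tuning parameters satisfying (C1), and a number $\ell$ such that:*

*(a) $L\ge\ell+c\,d^{-12}v_*^2$ everywhere, for an absolute constant $c>0$;*

*(b) the set of matrices $XX^{\mathrm T}$ at which $L$ attains $\ell$ is the image of $\mathcal V$ under a polynomial map with a linear inverse.*

*If the $q_{kl}$ are rational, a rational instance in which $M$ is a perfect matching can be built in polynomial time.*

Thus the set of joint estimates can reproduce any nonempty intersection of a sphere with $\binom{d-1}2$ quadrics, in any number of variables. This leads to matching bounds for the full criterion.

**Theorem 3.4.** *Let $\alpha>0$, let $n=n_1+n_2$, and let $r$ be the number of singular values of $Z$ above $\alpha\lambda_2/2$. Consider rational inputs of length $\mathcal L$.*

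*(a) Deciding whether (2.1) takes a value at most $\ell$ is $\exists\mathbb R$-complete, and can be done in time $n^{O((d+r)^2)}\mathcal L^{O(1)}$.*

*(b) Under the exponential time hypothesis, no algorithm approximates $\inf L$ within $\varepsilon$ in time $g(d)(\mathcal L/\varepsilon)^{o(d^2)}$, for any computable $g$. This holds even when $r=0$, $\lambda_1=0$, and each user has exactly one friend.*

**Remark 2.** The upper bound in Theorem 3.4 is an application of Grigoriev and Pasechnik (2005), which extends Barvinok (1993). The new part is the matching lower bound. It does not follow from Lai, Lim, and Ye (2024), whose general quadratics are hard already for $d=1$. The function $f$ can be minimized in polynomial time for every fixed $d$.

## 4. Conclusion

In the least squares case, the joint estimator has a sharp computational threshold at a pooled eigenvalue ratio of 5. The ratio can be computed before fitting. Above 5, nonconvexity is no obstacle to a global solution. Below 5, the ratio alone gives no guarantee.

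The lower bounds are worst-case statements, and do not say that typical data below the threshold are hard. The program (2.3) has polynomial size but is large, and we have not studied it numerically. We also leave open the threshold when the ridge penalty is positive or the nuclear norm penalty yields a nonzero $\widehat B$.

## Supplementary Material

Symbols introduced within a section are local to that section.

### S1. Realizing a Given Matrix $C$

**Lemma S1.** *A rational matrix $C\succeq0$ can be written as $ZZ^{\mathrm T}$, with $Z$ rational, in polynomial time.*

*Proof.* Gaussian elimination gives $C=\sum_i(a_i/b_i)v_iv_i^{\mathrm T}$, with rational vectors $v_i$ and positive integers $a_i,b_i$. Write $a_i/b_i=a_ib_i/b_i^2$ and expand $a_ib_i$ in binary. Each power of two is a sum of at most two squares. ∎

Take these ratings to be fully observed, with $\gamma=\alpha=1$, $\lambda_1=0$, and $\lambda_2\ge2\|Z\|_2$. Then (C1) holds. To build an instance, it therefore suffices to specify $M$ and $C\succeq0$.

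### S2. Proof of Theorem 3.1

We use the following form of the matrix Fejér–Riesz theorem (Gohberg, Lancaster, and Rodman (1982, Chapter 12)). If $s^2I+sH_1+H_0$ has Hermitian coefficients and is positive semidefinite for all real $s$, then it equals $(sI-T)^*(sI-T)$ for some complex matrix $T$.

The argument uses only that $M$ is symmetric and $C=S-M^2\succeq0$. Put $a=\lambda_d(S)/5$ and $b=\lambda_{d+1}(S)$, so that $a>b\ge0$. Let $P$ minimize $f$ over $\mathcal P_d$. For symmetric $\Delta$,

$$
f(P+\Delta)=f(P)-\langle N,\Delta\rangle+\tfrac12\|[\Delta,M]\|_F^2,\qquad N=S-[[P,M],M]. \tag{S.1}
$$

Choose an orthonormal basis in which $P=\operatorname{diag}(I_d,0)$, and write

$$
M=\begin{pmatrix}M_1&M_0\\M_0^{\mathrm T}&M_2\end{pmatrix}.
$$

The tangent directions of $\mathcal P_d$ at $P$ are the symmetric matrices with zero diagonal blocks. Stationarity thus gives $N=\operatorname{diag}(N_1,N_2)$. Expanding $S=N+[[P,M],M]$ and $C=S-M^2$, their quadratic forms at a vector $(p,q)$ are

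$$
\begin{aligned}
S[p,q]&=p^{\mathrm T}N_1p+q^{\mathrm T}N_2q+2|M_0^{\mathrm T}p|^2-2|M_0q|^2+2\langle M_0^{\mathrm T}p,M_2q\rangle-2\langle M_1p,M_0q\rangle,\\
C[p,q]&=p^{\mathrm T}N_1p+q^{\mathrm T}N_2q+|M_0^{\mathrm T}p|^2-3|M_0q|^2-|M_1p|^2-|M_2q|^2-4\langle M_1p,M_0q\rangle .
\end{aligned}
$$

Steps 1–3 assume that

$$
N_1+\tfrac12M_1^2\succ2aI, \tag{S.2}
$$

and Step 4 removes this assumption.

*Step 1: $N_2\preceq3bI$.* We have

$$
\begin{aligned}
S[p,q]-\tfrac23C[\tfrac34p,q]={}&\tfrac58p^{\mathrm T}N_1p+\tfrac38|M_1p|^2+\tfrac13q^{\mathrm T}N_2q\\
&+\tfrac{13}8|M_0^{\mathrm T}p|^2+2\langle M_0^{\mathrm T}p,M_2q\rangle+\tfrac23|M_2q|^2 .
\end{aligned}
$$

The second line is nonnegative because $\frac{13}8\cdot\frac23\ge1$. With $C\succeq0$ and (S.2), this gives $S\succeq\operatorname{diag}(\frac54aI,\frac13N_2)$. An eigenvalue of $N_2$ above $3b$ would give $S$ at least $d+1$ eigenvalues above $b$, which is impossible. Since $C[0,q]\ge0$, we obtain

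$$
3M_0^{\mathrm T}M_0+M_2^2\preceq N_2\preceq3bI. \tag{S.3}
$$

*Step 2: for all real $s$,*

$$
N_1+\tfrac12(sI-M_1)^2\succeq3aI. \tag{S.4}
$$

It suffices to prove this with $a$ replaced by an arbitrary $b'\in(b,a)$. Divide $M$ by $\sqrt{b'}$, and divide $S,C,N$ by $b'$. Then $N_2\preceq3I$, $\|M_0\|_2\le1$, and $\lambda_d(S)>5$, and the required lower bound is $3I$.

Suppose it fails for some $s$ at a unit vector $p$. Put $w=M_0^{\mathrm T}p$ and $\theta=|w|^2\le1$. Write $M_1p=\xi p+x$ and $M_0w=\theta p+y$, with $x,y\perp p$. Since $|(sI-M_1)p|\ge|x|$,

$$
p^{\mathrm T}N_1p\le3-\tfrac12|x|^2. \tag{S.5}
$$

For every real $t$, it follows that

$$
\begin{aligned}
0\le C[tp,w]\le{}&t^2(3+\theta-\xi^2)-4t\xi\theta+3\theta(1-\theta)-|M_2w|^2\\
&-\big\{\tfrac32t^2|x|^2+4t\langle x,y\rangle+3|y|^2\big\}.
\end{aligned}
$$

The term in braces is nonnegative because $\frac32\cdot3\ge4$. Taking $t=\xi/2$ yields

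$$
\begin{aligned}
|M_2w|^2+\xi^2&\le\tfrac74(1-\theta)\xi^2-\tfrac14\xi^4+3\theta(1-\theta)\\
&\le\tfrac{49}{16}(1-\theta)^2+3\theta(1-\theta)\le4(1-\theta).
\end{aligned}\tag{S.6}
$$

For every $q$, completing two squares gives

$$
\begin{aligned}
S[p,q]-5(1+|q|^2)&\le p^{\mathrm T}N_1p-5+2\theta+\{2\langle M_2w,q\rangle-2|q|^2\}-\{2\langle M_1p,M_0q\rangle+2|M_0q|^2\}\\
&\le p^{\mathrm T}N_1p-5+2\theta+\tfrac12\big(|M_2w|^2+\xi^2+|x|^2\big).
\end{aligned}
$$

By (S.5) and (S.6), this is at most zero. By homogeneity and continuity, $S\preceq5I$ on the $(n_1-d+1)$-dimensional space of vectors $(tp,q)$. This contradicts $\lambda_d(S)>5$ and proves (S.4). We now return to the original scale.

*Step 3: the growth bound.* By (S.4) and the factorization theorem,

$$
(sI-M_1)^2+2(N_1-3aI)=(sI-T)^*(sI-T).
$$

Comparing linear terms shows that $\operatorname{Re}T=M_1+K$ with $K$ skew-symmetric. Comparing constant terms, and using $\operatorname{Re}(T^*T)\succeq(\operatorname{Re}T)^{\mathrm T}\operatorname{Re}T$, gives

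$$
2(N_1-3aI)\succeq K^{\mathrm T}K+[M_1,K]. \tag{S.7}
$$

Put $\bar K=\operatorname{diag}(K,0)$. For symmetric $\Delta$,

$$
\langle[M,\bar K],\Delta^2\rangle=\operatorname{tr}\{(\bar K\Delta+\Delta\bar K)[\Delta,M]\}\ge-\|\bar K\Delta\|_F^2-\|[\Delta,M]\|_F^2 .
$$

Therefore

$$
\langle\bar K^{\mathrm T}\bar K+[M,\bar K],\Delta^2\rangle+\|[\Delta,M]\|_F^2\ge0. \tag{S.8}
$$

Now let $\Delta=\tilde P-P$, with $\tilde P$ feasible for (2.3). The constraint $\mathbb E\tilde P^2=\mathbb E\tilde P$ gives $\mathbb E\Delta^2=\operatorname{diag}(R_1,R_2)$, where $R_1=-\mathbb E\Delta_{11}\succeq0$ and $R_2=\mathbb E\Delta_{22}\succeq0$. The trace constraint gives $\operatorname{tr}R_1=\operatorname{tr}R_2=\frac12\mathbb E\|\Delta\|_F^2$.

The diagonal blocks of $\bar K^{\mathrm T}\bar K+[M,\bar K]$ are $K^{\mathrm T}K+[M_1,K]$ and zero. Taking expectations in (S.8) and applying (S.7), we get

$$
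\langle N_1,R_1\rangle+\tfrac12\mathbb E\|[\Delta,M]\|_F^2\ge3a\operatorname{tr}R_1 .
$$

Then (S.1) and (S.3) give

$$
\mathbb Ef(\tilde P)-f(P)\ge3a\operatorname{tr}R_1-\langle N_2,R_2\rangle\ge\tfrac32(a-b)\,\mathbb E\|\Delta\|_F^2 .
$$

This is (3.1). Taking $\tilde P$ to be a nonrandom projection shows that $P$ is the only minimizer.

*Step 4: removing (S.2).* Keep $S$ fixed and replace $M$ by $tM$, for $t\in[0,1]$. The inequality $S-t^2M^2\succeq0$ still holds. Let $\mathcal T$ be the set of $t$ for which some minimizer satisfies (S.2). At $t=0$, we have $N=S$ and $N_1\succeq5aI$, so $0\in\mathcal T$.

The set $\mathcal T$ is closed. Indeed, $\mathcal P_d$ is compact, limits of minimizers are minimizers, and (S.4) at $s=0$ passes to the limit and implies (S.2). The set is also open in $[0,1]$. At $t\in\mathcal T$ the minimizer is unique, so minimizers at nearby values are close to it, and (S.2) is a strict inequality. Hence $1\in\mathcal T$.

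*Step 5: the estimator.* Under (C3), the right side of (2.2) is smallest exactly when $UU^{\mathrm T}=\widehat P$ and $A=U^{\mathrm T}MU$, and equality is attained there. Given this $X$, the optimal $\beta$ and $B$ are unique. Finally, split $M-PMP$ into its two block rows and use (S.3):

$$
\|M-PMP\|_2^2\le\|M_0\|_2^2+\|M_0^{\mathrm T}M_0+M_2^2\|_2\le4b .
$$

If $\lambda_d(M)>2\sqrt b$, Weyl's inequality gives $\lambda_d(PMP)>0$, and so $M_1\succ0$. ∎

### S3. Proof of Theorem 3.2

We reduce from computing the maximum cut of a simple graph, which is NP-hard (Garey, Johnson, and Stockmeyer (1976)). Let the graph have vertices $1,\dots,d$. By adding isolated vertices, we may assume that $d$ is large. We write $O^*(\cdot)$ for a bound that holds up to a fixed power of $d$. Let $\varepsilon=d^{-K}$, where $K$ is a large absolute integer on which those powers do not depend.

*The instance.* Put $m=2d^2$. The network has $d$ components. Each consists of two sides of $m$ users, all edges between the sides, and a perfect matching within each side. Let $V$ be the span of the $2d$ side indicators. In the basis of their normalized sums and differences,

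$$
M|_V=\operatorname{diag}\{(1+m)I_d,(1-m)I_d\},
$$

and $M^2=I$ on $V^\perp$. Define

$$
t_i=\frac{1+i/d^3}{8m},\qquad c_i=\frac{2t_i}{1+t_i^2},\qquad\sigma_i=\frac{1-t_i^2}{1+t_i^2},\qquad\Sigma=\operatorname{diag}(\sigma_i).
$$

Then $c_i^2+\sigma_i^2=1$ and $1/(8m)\le c_i\le1/(3m)$. For $i\ne j$, we have $d^{-O(1)}\le|c_i-c_j|\le d^{-2}(c_i+c_j)$.

Let $D_{ij}=|c_i-c_j|$ if $ij$ is an edge of the given graph, and $D_{ij}=0$ otherwise. With $\mu=2m^2+(m+2)^2$, set

$$
S|_V=\begin{pmatrix}\mu I+4m^2\varepsilon D&2m^2\Sigma\\2m^2\Sigma&\mu I\end{pmatrix},\qquad S|_{V^\perp}=I .
$$

The eigenvalues of $S|_V$ are within one of the numbers $\mu\pm2m^2\sigma_i$. Thus $C=S-M^2\succeq0$ and $\lambda_d(S)/\lambda_{d+1}(S)=5+O(1/m)$, which exceeds $R$ for large $d$. The matrix $C$ is rational, so Section S1 applies.

*An expansion of $f$.* For $P\in\mathcal P_d$, let $P_V$ be its compression to $V$. Write

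$$
J=2P_V-I=\begin{pmatrix}J_1&J_0\\J_0^{\mathrm T}&J_2\end{pmatrix},\quad F=J_0-\Sigma,\quad\tau=d-\operatorname{tr}P_V,\quad h^2=\|F\|_F^2+\tau=O(d).
$$

The compression of $[P,M]$ to $V$ has squared norm $2m^2\|J_0\|_F^2$. Since $\mu-1\ge m^2$,

$$
f(P)\ge f_0+m^2\Phi,\qquad\Phi=h^2-2\varepsilon\langle D,J_1\rangle,\qquad f_0=-\mu d-m^2\|\Sigma\|_F^2, \tag{S.9}
$$

with equality when $\tau=0$.

The matrix $I-J^2=4(P_V-P_V^2)$ is positive semidefinite and has trace at most $4\tau$. Its upper left block gives

$$
J_1^2=\operatorname{diag}(c_i^2)-F\Sigma-\Sigma F^{\mathrm T}+O(h^2). \tag{S.10}
$$

Because $J_1$ commutes with $J_1^2$, we have $(c_i^2-c_j^2)(J_1)_{ij}=O^*(h)$. The off-diagonal entries of $J_1$ are therefore $O^*(h)$. Let $x_i\in\{-1,1\}$ be the sign of $(J_1)_{ii}$, chosen arbitrarily if this entry is zero. The diagonal of (S.10) now shows that

$$
J_1=\operatorname{diag}(x_ic_i)+O^*(h). \tag{S.11}
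$$

Substituting (S.11) into (S.10), we find for $i\ne j$ that

$$
(x_ic_i+x_jc_j)(J_1)_{ij}=-\sigma_jF_{ij}-\sigma_iF_{ji}+O^*(h^2).
$$

Let $G(x)$ have zero diagonal and off-diagonal entries $D_{ij}\sigma_j/(x_ic_i+x_jc_j)$. We have shown that, for every $P\in\mathcal P_d$,

$$
\Phi=\{1+O^*(\varepsilon)\}h^2+4\varepsilon\langle G(x),F\rangle\ \ge\ -4\varepsilon^2\{1+O^*(\varepsilon)\}\|G(x)\|_F^2. \tag{S.12}
$$

An edge with $x_i\ne x_j$ contributes $\sigma_i^2+\sigma_j^2=2+O(d^{-4})$ to $\|G(x)\|_F^2$. Any other edge contributes $O(d^{-4})$. Hence $\|G(x)\|_F^2=2\operatorname{cut}(x)+O(d^{-2})$.

*Attaining the bound.* Given signs $x$, let $J_0=\Sigma-2\varepsilon G(x)$. Then $I-J_0J_0^{\mathrm T}=\operatorname{diag}(c_i^2)+O^*(\varepsilon)$. Its eigenvalues are positive and simple, and its eigenvectors are within $O^*(\varepsilon)$ of the coordinate vectors. It therefore has a symmetric square root $J_1=\operatorname{diag}(x_ic_i)+O^*(\varepsilon)$.

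Put $J_2=-J_0^{-1}J_1J_0$, which is symmetric because $J_1$ commutes with $J_0J_0^{\mathrm T}$. Direct multiplication gives $J^2=I$, and $\operatorname{tr}J=0$. So $(I+J)/2$, extended by zero, belongs to $\mathcal P_d$ and has $\tau=0$. For this projection, the identity in (S.12) gives $\Phi=-4\varepsilon^2\{1+O^*(\varepsilon)\}\|G(x)\|_F^2$. Consequently,

$$
\min_{\mathcal P_d}f=f_0-8m^2\varepsilon^2\big\{\max_x\operatorname{cut}(x)+O(1/d)\big\}. \tag{S.13}
$$

*Condition (C3).* A minimizer $UU^{\mathrm T}$ has $\Phi\le0$. By (S.12), $h=O^*(\varepsilon)$, and by (S.11), $\|J_1\|_2\le1/(2m)$. Let $U_+$ be the $d\times d$ block of $U$ in the eigenspace of $1+m$, so that $2U_+U_+^{\mathrm T}=I+J_1$. All other eigenvalues of $M$ are at least $1-m$. Hence

$$
U^{\mathrm T}MU\succeq(1-m)I+2mU_+^{\mathrm T}U_+\succeq(1-m\|J_1\|_2)I\succ0 .
$$

By (2.2), $\min L=\operatorname{tr}S+\min f$. By (S.13), its value to accuracy $\varepsilon^2$ determines the maximum cut. Since $n_1=4d^3$, this proves the hardness claim. If the given graph has no edges, then $\Phi=h^2\ge0$, and the $2^d$ projections constructed above are all optimal. ∎

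### S4. Proof of Theorem 3.3

The construction forces the $d$ eigenvectors of $XX^{\mathrm T}$ to carry copies of one unknown vector. Their orthogonality relations then become the given equations.

*The instance.* Put $\rho=(10d)^{-2}$, $t_k=k/(8d)$, and $\eta=\eta_0d^{-5}$, where $\eta_0>0$ is a small absolute rational constant. Let

$$
\Gamma=\operatorname{diag}(-\rho,I_p),\qquad Q_{kl}=\operatorname{diag}(\sqrt\rho,I_p)\,\bar Q_{kl}\operatorname{diag}(\sqrt\rho,I_p).
$$

For $y=a(1,\sqrt\rho\,z^{\mathrm T})^{\mathrm T}$,

$$
y^{\mathrm T}\Gamma y=a^2\rho(|z|^2-1),\qquad y^{\mathrm T}Q_{kl}y=a^2\rho\,q_{kl}(z). \tag{S.14}
$$

We work with $d\times d$ arrays of blocks of order $p+1$, and write $\iota_k$ for the inclusion of the $k$th block. Let $\Theta=\operatorname{diag}(t_kI)$. Let $G$ be symmetric, with

$$
G_{kk}=I,\qquad G_{1l}=\Gamma/(2d)\quad(l\ge2),\qquad G_{kl}=Q_{kl}/(2d)\quad(2\le k<l).
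$$

Then $\|G-I\|_2\le1/2$. Put $\Lambda_{kl}=1$ if exactly one of $k,l$ equals 1, and $\Lambda_{kl}=0$ otherwise. The blocks $\Xi_{jk}=\sum_lG_{jl}\Lambda_{lk}$ are symmetric and have norm at most $3/2$. Moreover, $2d\,\Xi_{kk}$ equals $(d-1)\Gamma$ for $k=1$ and $\Gamma$ otherwise.

Define the symmetric matrix $R(s)=R_0-2sR_1$ by

$$
R_{kk}(s)=\Xi_{kk},\qquad R_{jk}(s)=\frac{(s-t_j)\Xi_{jk}-(s-t_k)\Xi_{kj}}{t_k-t_j}\quad(j\ne k).
$$

Both $R_0$ and $R_1$ have norm $O(d^2)$, the diagonal blocks of $R_1$ vanish, and

$$
R(t_k)\iota_k=\sum_l\Lambda_{kl}G\iota_l. \tag{S.15}
$$

Let $H=(G\Theta+\Theta G)/2+\eta R_1$. Since $\|H\|_2<1/2$, we have $G\pm H\succ0$. We need a matrix $E$ with

$$
E^{\mathrm T}E=G,\qquad E^{\mathrm T}ME=H. \tag{S.16}
$$

Write $G^{-1/2}HG^{-1/2}=O\operatorname{diag}(h_i)O^{\mathrm T}$, with $O$ orthogonal and $|h_i|<1$. Pair orthonormal eigenvectors of $M$ having eigenvalues at least 1 with ones having eigenvalues at most $-1$. In the span of the $i$th pair, choose a unit vector $v_i$ with $v_i^{\mathrm T}Mv_i=h_i$. Then $E=(v_1,\dots,v_{d(p+1)})O^{\mathrm T}G^{1/2}$ satisfies (S.16).

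For the rational instance, use Lemma S1 to write $G\pm H=4F_\pm^{\mathrm T}F_\pm$, padding $F_\pm$ to the same number of rows. Then (S.16) holds with

$$
M=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad E=\begin{pmatrix}F_++F_-\\F_+-F_-\end{pmatrix}.
$$

In either case, put $E^+=G^{-1}E^{\mathrm T}$, and define

$$
\begin{aligned}
T&=E\Theta E^++2P_EMP_E^\perp+P_E^\perp MP_E^\perp,\\
\mathcal K&=T^{\mathrm T}T+\eta(E^+)^{\mathrm T}R_0E^++(4n_1^2+1)P_E^\perp .
\end{aligned}
$$

Let $C=\kappa I-\mathcal K$ for an integer $\kappa\ge\|\mathcal K\|_2$, and let $\ell=\operatorname{tr}S-\kappa d$. Choose $Z$ with $ZZ^{\mathrm T}=C$ and the tuning parameters of Section S1. For rational data, these steps are rational and take polynomial time.

*Reduction to a sum of squares and a perturbation.* Write $XX^{\mathrm T}=\sum_{j=1}^ds_ju_ju_j^{\mathrm T}$ with orthonormal $u_j$. By (2.2),

$$
L\ge\ell+\Psi,\qquad\Psi=\sum_ju_j^{\mathrm T}(s_j^2I-2s_jM+\mathcal K)u_j,
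$$

and equality is attainable when all $s_j>0$. Put $c_j=E^+u_j$ and $w_j=P_E^\perp u_j$, so that $|c_j|^2\le2$. By (S.16), $(T+T^{\mathrm T})/2=M-\eta(E^+)^{\mathrm T}R_1E^+$. Hence

$$
\Psi=e^2+\eta\sum_jc_j^{\mathrm T}R(s_j)c_j,
$$

where $e^2=\sum_je_j^2$ and $e_j^2=|(s_jI-T)u_j|^2+(4n_1^2+1)|w_j|^2$.

We have $P_E(s_jI-T)u_j=E(s_jI-\Theta)c_j-2P_EMw_j$ and $\|M\|_2\le n_1$. It follows that

$$
e_j^2\ge\tfrac14|(s_jI-\Theta)c_j|^2+|w_j|^2 .
$$

Let $k=k(j)$ index a point $t_k$ nearest to $s_j$. Split $c_j=\iota_ky_j+b_j$, where the $k$th block of $b_j$ is zero. Then

$$
|w_j|\le e_j,\qquad|b_j|\le32de_j,\qquad|s_j-t_k|\,|c_j|\le2e_j. \tag{S.17}
$$

Since $R_1$ has zero diagonal blocks, $c_j^{\mathrm T}R_1c_j=O(d^2|b_j||c_j|)$. Combining this with (S.15) and (S.17) gives

$$
c_j^{\mathrm T}R(s_j)c_j=y_j^{\mathrm T}\Xi_{kk}y_j+2\sum_l\Lambda_{kl}b_j^{\mathrm T}G\iota_ly_j+O(d^4e_j^2). \tag{S.18}
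$$

*Step 1: each block is used once.* Write $y_j=(a_j,x_j^{\mathrm T})^{\mathrm T}$. Then $2d\,y_j^{\mathrm T}\Xi_{kk}y_j\ge|x_j|^2-2d\rho$. The middle terms of (S.18) sum to $O(d^2e)$, and $\eta\,O(d^2e)\le e^2/4+O(\eta^2d^4)$. For small $\eta_0$, we therefore have

$$
\Psi\ge\frac{e^2}2+\frac\eta{2d}\Big\{\sum_j|x_j|^2-\frac1{50}-O(\eta_0)\Big\}.
$$

Taking $z=0$ shows that $v_*\le1$, so (a) holds wherever $\Psi>\eta/(100d)$. Assume from now on that $\Psi\le\eta/(100d)$. Then $\sum_j|x_j|^2\le1/16$ and $e^2\le\eta/d$, so $de\le\sqrt{\eta_0}$. Orthonormality and (S.17) give

$$
y_i^{\mathrm T}G_{k(i)k(j)}y_j=1\{i=j\}+O(de). \tag{S.19}
$$

In particular, $a_j^2\ge3/4$. By changing the signs of the $u_j$, we may take $a_j>0$. If $k(i)=k(j)$ with $i\ne j$, then $y_i^{\mathrm T}y_j\ge3/4-1/16$, contradicting (S.19). We may thus relabel so that $k(j)=j$.

*Step 2: the blocks agree.* Put $\delta_l=y_l-y_1$ and $\delta^2=\sum_l|\delta_l|^2$. By orthogonality and (S.17),

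$$
0=\sum_{k,l}\Lambda_{kl}u_k^{\mathrm T}u_l=\sum_{k,l}\Lambda_{kl}\{y_k^{\mathrm T}G_{kl}y_l+2b_k^{\mathrm T}G\iota_ly_l\}+O(d^3e^2).
$$

Subtracting this from the sum of (S.18) gives

$$
\begin{aligned}
\sum_kc_k^{\mathrm T}R(s_k)c_k&=\sum_{k,l}\Lambda_{kl}(y_k^{\mathrm T}G_{kl}+2b_k^{\mathrm T}G\iota_l)(y_k-y_l)+O(d^4e^2)\\
&=\frac1{2d}\sum_l\delta_l^{\mathrm T}\Gamma\delta_l+O(d^{3/2}e\delta+d^4e^2).
\end{aligned}
$$

We have $|y_l|^2=1+O(de)$, $|x_l|\le1/4$, and $a_l+a_1\ge1$. These imply $|a_l-a_1|\le\frac12|x_l-x_1|+O(de)$, and hence $\delta_l^{\mathrm T}\Gamma\delta_l\ge\frac12|\delta_l|^2-O(d^2e^2)$. Using $O(d^{3/2}e\delta)\le\delta^2/(8d)+O(d^4e^2)$, we conclude that

$$
\Psi\ge\frac{e^2}2+\frac{\eta\,\delta^2}{8d}. \tag{S.20}
$$

*Step 3: reading off the equations.* By (S.19) and (S.20), for $k\ne l$,

$$
y_1^{\mathrm T}G_{kl}y_1=O(de+\delta)=O(d^3\sqrt\Psi).
$$

Apply (S.14) with $z=x_1/(a_1\sqrt\rho)$. Then $|z|^2-1$ and all $q_{kl}(z)$ are $O(d^6\sqrt\Psi)$. This proves (a).

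If $L=\ell$, then $\Psi=e=\delta=0$. Hence $s_k=t_k$ and $u_k=E\iota_ky$, where $y=(1+\rho)^{-1/2}(1,\sqrt\rho\,z^{\mathrm T})^{\mathrm T}$ and $z\in\mathcal V$. Conversely, for any $z\in\mathcal V$, these vectors are orthonormal by (S.14), and $Tu_k=t_ku_k$. They give $\Psi=\eta\sum_ky^{\mathrm T}\Xi_{kk}y=0$.

The map $z\mapsto\sum_kt_ku_ku_k^{\mathrm T}$ is polynomial. The first diagonal block of $E^+XX^{\mathrm T}(E^+)^{\mathrm T}$ is $t_1yy^{\mathrm T}$, and its first column determines $z$ linearly. This proves (b). ∎

### S5. Proof of Theorem 3.4

We use three published results.

(i) Let $Q$ consist of $k$ quadratic polynomials in $v$ variables, and let $\pi$ be a polynomial of bounded degree, all with integer coefficients. Whether $\pi\circ Q$ has a real zero can be decided in time $v^{O(k)}$ times a polynomial in the input length (Grigoriev and Pasechnik (2005, Theorem 1.2 and Corollary 1.6)).

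(ii) Deciding whether rational polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete (Schaefer (2013, Lemma 3.9)).

(iii) Under the exponential time hypothesis, the existence of a $k$-clique in a graph on $\nu$ vertices cannot be decided in time $g(k)\nu^{o(k)}$ (Chen et al. (2006)).

*Part (a).* For fixed $X$, the optimal $B$ is a multiple of the matrix obtained by soft-thresholding the singular values of $P_X^\perp Z$ at $\alpha\lambda_2/2$. Its rank is at most $r$. We may therefore write $B=B_1B_2^{\mathrm T}$, where each factor has $r$ columns and $X^{\mathrm T}B_1=0$. Replace $\|B\|_*$ by its upper bound $(\|B_1\|_F^2+\|B_2\|_F^2)/2$, which a balanced factorization attains.

The criterion becomes a polynomial $\pi_0$ of degree two in $\langle Z,X\beta+B_1B_2^{\mathrm T}\rangle$, $\langle M,XX^{\mathrm T}\rangle$, and the entries of $X^{\mathrm T}X$, $\beta\beta^{\mathrm T}$, $B_1^{\mathrm T}B_1$, and $B_2^{\mathrm T}B_2$. A value at most $\ell$ exists exactly when

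$$
(\pi_0+t^2-\ell)^2+\|X^{\mathrm T}B_1\|_F^2=0
$$

has a real solution. This proves membership in $\exists\mathbb R$. The equation involves $O((d+r)^2)$ quadratic forms in $n(d+r)+1$ variables, so (i) gives the running time.

For hardness, take a system as in (ii), add a slack variable to pass to the unit sphere, and rescale the polynomials. Choose $d$ so that $\binom{d-1}2$ is at least their number, pad with zero polynomials, and apply Theorem 3.3.

*Part (b).* Let $\mathcal A$ be the adjacency matrix of a graph on $\nu\ge k$ vertices, and put $D=\operatorname{diag}(1,\dots,\nu)/\nu$. For $y_1,\dots,y_k\in\mathbb R^\nu$ and real $\xi_1,\dots,\xi_k$, consider the $3k+1$ equations

$$
|y_i|^2=1,\qquad y_i^{\mathrm T}Dy_i=\xi_i,\qquad y_i^{\mathrm T}D^2y_i=\xi_i^2,\qquad\sum_{i<j}y_i^{\mathrm T}\mathcal Ay_j=\binom k2 .
$$

Let $z$ list these unknowns and one slack variable, all divided by $2k$. Divide the equations by $\nu^{O(1)}$ to obtain the normalization of Theorem 3.3. A $k$-clique gives a solution on the unit sphere, with coordinate vectors as the $y_i$.

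Conversely, suppose the displayed equations hold within $\delta\le1/2$. Then $|\xi_i|\le2$ and $|(D-\xi_iI)y_i|^2\le9\delta$. The diagonal entries of $D$ are $1/\nu$ apart, so $y_i$ is within $O(\nu\sqrt\delta)$ of a signed coordinate vector, say that of vertex $v_i$. The last equation puts the integer $\sum_{i<j}\pm\mathcal A_{v_iv_j}$ within $O(\nu^4\sqrt\delta)$ of $\binom k2$. If that error is below one, the $v_i$ form a clique. In the absence of a clique, we therefore have $v_*\ge\nu^{-O(1)}$.

Apply Theorem 3.3 with the smallest $d$ for which $\binom{d-1}2\ge3k+1$, so that $d^2=O(k)$. The instance has length $\nu^{O(1)}$, its network is a perfect matching, and $r=\lambda_1=0$. The infimum of $L$ is $\ell$ if there is a $k$-clique, and at least $\ell+\nu^{-O(1)}$ otherwise. An algorithm as in (b) would contradict (iii). ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* **81**, 1203–1227.

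Ayral, T., Cancès, E., Faulstich, F. M., Lin, L. and Negre, A. (2026). A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. *Preprint* (cited from memory).

Barvinok, A. I. (1993). Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry* **10**, 1–13.

Binkiewicz, N., Vogelstein, J. T. and Rohe, K. (2017). Covariate-assisted spectral clustering. *Biometrika* **104**, 361–377.

Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* **72**, 1346–1367.

Cifuentes, D., Agarwal, S., Parrilo, P. A. and Thomas, R. R. (2022). On the local stability of semidefinite relaxations. *Mathematical Programming* **193**, 629–663.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* **1**, 237–267.

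Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications* **32**, 1149–1165.

Gohberg, I., Lancaster, P. and Rodman, L. (1982). *Matrix Polynomials*. Academic Press.

Grigoriev, D. and Pasechnik, D. V. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity* **14**, 20–52.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. *arXiv:2406.19377*.

Lee, M. J. and Xie, F. (2026). Estimating contextual networks via Fisher-scoring surrogate likelihood. *arXiv:2611.26886*.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics* **43**, 215–237.

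Mao, X., Chen, S. X. and Wong, R. K. W. (2019). Matrix completion with covariate information. *Journal of the American Statistical Association* **114**, 198–210.

Schaefer, M. (2013). Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, 461–482. Springer.

Shitov, Y. (2017). The complexity of positive semidefinite matrix factorization. *SIAM Journal on Optimization* **27**, 1898–1909.

Shor, N. Z. (1987). Quadratic optimization problems. *Soviet Journal of Computer and Systems Sciences* **25**, 1–11.

Shu, K. (2026). The unbalanced Procrustes problem is NP-hard. *arXiv:2612.01913*.

Wang, J., Shen, H. and Jiang, F. (2023). Robust recommendation via social network enhanced matrix completion. *Statistica Sinica*, doi:10.5705/ss.202020.0243.

Zhu, S., Yu, K., Chi, Y. and Gong, Y. (2007). Combining content and link for classification using matrix factorization. In *Proceedings of the 30th ACM SIGIR Conference*, 487–494.
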